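\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ep}{\varepsilon}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dN}{\mathbb{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Sunspot Equilibrium with Bounded On-Path Memory in Finite Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a finite stochastic game with observed actions, player set $I$, and state set $S$. We prove that for every $\ep>0$ it has a uniform sunspot $\ep$-equilibrium in which, with probability at least $1-\ep$, the whole play is generated by a public automaton with at most $5|I||S|^3$ nodes. The bound is independent of $\ep$. It does not cover the statistical tests and punishments that support the play. As a consequence, games with rational data have an algebraic sunspot equilibrium payoff. Without sunspots there is no such bound, even in a three-player quitting game. In positive recursive games that satisfy a combinatorial condition on the transitions, among them the L-shaped games of Munk and Solan (2020), one node per state suffices and sunspots are not needed.
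\end{abstract}

\section{Introduction}

A uniform $\ep$-equilibrium of a stochastic game \citep{Shapley} is a strategy profile that is an $\ep$-equilibrium for all long horizons and all small discount rates. Its existence was proved by \cite{MN} for zero-sum games, by \cite{Va,Vb} for two-player games, and by \cite{Solan99} for three-player absorbing games. Recently \cite{Cardozo} proved it for absorbing games with any number of players. For general multiplayer games, \cite{SV02} obtained a uniform $\ep$-equilibrium with a mediator who sends private messages, and \cite{Neyman26} obtained a long-run average $\ep$-equilibrium when mixed actions are observed.

In a sunspot equilibrium the only correlation is a public signal. Such equilibria were constructed by \cite{SS20} in quitting games and by \cite{SS21} in positive recursive general quitting games. \cite{MS} treated two more absorption structures, the spotted and the L-shaped ones, and asked whether every stochastic game has a uniform sunspot $\ep$-equilibrium. \cite{SV25} proved that positive recursive absorbing games with a non-rectangular absorption structure have an equilibrium payoff without signals. They also announced that all positive recursive stochastic games have one with public signals.

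The equilibria of \cite{MS} are of two kinds. Some are stationary strategies supported by threats. In the others, the signal names one player after another to quit with small probability. This suggests a question that goes beyond existence: \emph{how far from stationary does equilibrium play have to be?} Stationary play is not always enough \citep{FTV97}. The block construction of \cite{SV25} and the finite trees of \cite{Cardozo} come with no bound that is independent of $\ep$. There is a reason for this: \cite{Solan01} found a three-player quitting game in which the period of a periodic $\ep$-equilibrium is unbounded as $\ep\to0$.

We show that a public signal removes this phenomenon in every finite stochastic game. Until a statistical test raises an alarm, which in equilibrium happens with probability at most $\ep$, the players follow a public automaton with at most $5|I||S|^3$ nodes. Its probabilities depend on $\ep$. The bound on its size depends neither on $\ep$ nor on the number of actions. Thus equilibrium play is stationary on a state space of polynomial size. The statement includes a positive answer to the question of \cite{MS}, and its proof uses no earlier equilibrium existence theorem. Because the size is bounded, finding an equilibrium payoff reduces to one finite semi-algebraic problem.

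Two further results describe the role of the signal. In a positive recursive game, neither signals nor memory are needed on the equilibrium path unless the transitions contain a rectangular trap from which at least two players can exit. This extends the theorem of \cite{SV25} to any number of non-absorbing states and makes the play stationary. In particular, positive recursive L-shaped games have almost stationary $\ep$-equilibria. In the other direction, a variant of the example of \cite{Solan01} shows that without the signal the size cannot be bounded, even when threats are allowed.

Several tools come from earlier work. Solved sets follow \cite{Va}. Discounted min-max values with a varying discount rate follow \cite{MN} and \cite{SV02}. Controlling statistical tests by total variation is due to \cite{Simon}, and identifying the player responsible for an unlikely event is due to \cite{Alon}. Our defensive actions are a multi-state version of the ``distribution with two guarantees'' of \cite{Cardozo}. The bound on the size comes from Lemma~\ref{lemma:lottery}. \cite{SS20} follow a long sequence of continuation payoffs on the boundary of an orthant. We replace this sequence by at most one point on each facet.

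Section~\ref{section:model} presents the model and the results. Section~\ref{section:certificates} gives a sufficient condition for an automaton to generate an equilibrium. Section~\ref{section:general} treats general games, Section~\ref{section:recursive} treats positive recursive games, and Section~\ref{section:example} contains the example. Section~\ref{section:discussion} concludes.

\section{Model and Main Results}
\label{section:model}

\subsection{Stochastic Games}

\begin{definition}
A \emph{stochastic game} is a tuple $\Gamma=(I,S,(A_i)_{i\in I},g,P)$. Here $I$, $S$, and $A_i$ are non-empty finite sets of players, states, and actions. With $A:=\times_i A_i$, the function $g:S\times A\to[0,1]^I$ is the \emph{payoff function} and $P:S\times A\to\Delta(S)$ is the \emph{transition function}.
\end{definition}

At stage $t$ the players observe the state $s_t$ and all past states and actions. They simultaneously choose a profile $a^t\in A$ and receive $g(s_t,a^t)$. The next state is drawn from $P(\cdot\mid s_t,a^t)$.

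Let $X:=\times_i\Delta(A_i)$. We extend $g$ and $P$ multilinearly to $X$, and for a function $f$ on $S$ we write
\[
Pf(s,x):=\sum_{s'\in S}P(s'\mid s,x)f(s').
\]
All norms are maximum norms.

\subsection{Strategies and Sunspot Equilibrium}

In the game $\Gamma^{sun}$, each stage begins with a public signal that is uniform on $[0,1]$ and independent of the past. A strategy is a measurable map from a player's observations to her mixed actions. Denote by $\gamma_i^T(s,\sigma)$ the expected average payoff of player $i$ in the first $T$ stages, given the initial state $s$ and the profile $\sigma$. The $\lambda$-discounted payoff gives stage $t$ the weight $\lambda(1-\lambda)^{t-1}$.

\begin{definition}
A profile is a \emph{uniform $\ep$-equilibrium} if, from every initial state, it is an $\ep$-equilibrium for the $T$-stage payoff for all large $T$, and for the $\lambda$-discounted payoff for all small $\lambda$. A uniform $\ep$-equilibrium of $\Gamma^{sun}$ is a \emph{uniform sunspot $\ep$-equilibrium} of $\Gamma$.

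A function $w:S\to\dR^I$ is a \emph{uniform sunspot equilibrium payoff} if for every $\ep>0$ some uniform sunspot $\ep$-equilibrium $\sigma$ satisfies $\norm{\gamma^T(\cdot,\sigma)-w}\le\ep$ for all large $T$.
\end{definition}

\subsection{The Min-Max Value}

The $\lambda$-discounted min-max value of player $i$ is the unique solution of
\begin{equation}
\label{eq:minmax}
v_i^\lambda(s)=\min_{x_{-i}}\max_{a_i}\bigl\{\lambda g_i(s,a_i,x_{-i})+(1-\lambda)Pv_i^\lambda(s,a_i,x_{-i})\bigr\}.
\end{equation}
We use the following result of \cite{Neyman03}. For its first part see also \citet[Lemma~4.1]{Neyman26}.

\begin{theorem}[Neyman, 2003]
\label{theorem:neyman}
The function $\lambda\mapsto v_i^\lambda(s)$ is bounded and semi-algebraic. Hence, for some $K\in\dN$, it is a convergent power series in $\lambda^{1/K}$ near $0$, and it has a limit $v_i(s)$ as $\lambda\to0$.

For every $\xi>0$ there is a constant $T_\xi$ with the following property. From every state $s$, the opponents of player $i$ have a profile that, against all her strategies and for every $T$, keeps the expected sum of her first $T$ payoffs at most $T(v_i(s)+\xi)+T_\xi$.
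\end{theorem}

The same punishments work in $\Gamma^{sun}$, because the punishers can ignore the signals. The \emph{threat level} of player $i$ at $(s,x)\in S\times X$ is
\[
\bar v_i(s,x):=\max_{a_i}Pv_i(s,a_i,x_{-i}).
\]
Letting $\lambda\to0$ in Eq.~\eqref{eq:minmax} gives
\begin{equation}
\label{eq:threat}
v_i(s)\le\bar v_i(s,x).
\end{equation}

\subsection{Public Automata}

\begin{definition}
A \emph{(public) automaton} consists of:
\begin{itemize}
\item A finite set $Z$ of \emph{nodes}. Each node $z$ is located at a state $s(z)$ and prescribes a mixed action profile $x(z)\in X$.
\item For every initial state $s$, a lottery over the nodes located at $s$.
\item For every node $z$, action profile $a$, and next state $s'$, a lottery over the nodes located at $s'$.
\end{itemize}
It is \emph{signal-free} if all its lotteries are degenerate.
\end{definition}

The players follow an automaton by using the public signal to draw the current node $z_t$, and then playing $x(z_t)$. The automaton has no clock. An automaton with one node at each state is a stationary profile. The next definition extends the almost stationary equilibria of \cite{FTV00}.

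\begin{definition}
A profile $\sigma$ is \emph{$\ep$-generated} by an automaton if there is a stopping time $\tau$, called the \emph{alarm}, such that the players follow the automaton at all stages before $\tau$, and $\prob_{s,\sigma}(\tau<\infty)\le\ep$ for every initial state $s$. If the automaton has one node at each state, $\sigma$ is \emph{$\ep$-almost stationary}.
\end{definition}

\subsection{Positive Recursive Games and Traps}

A state is \emph{absorbing} if the play never leaves it and its payoff does not depend on the actions. The game is \emph{positive recursive} if all payoffs in non-absorbing states are $0$.

\begin{definition}
A \emph{box} is a pair $(C,B)$, where $C$ is a non-empty set of non-absorbing states and $B(s)=\times_iB_i(s)\subseteq A$ is non-empty for every $s\in C$. We require that the profiles in $B(s)$ keep the play in $C$, and that the chain on $C$ is irreducible when all of them are played with positive probability.

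A box is a \emph{trap} if $P(C\mid s,b_i,a_{-i})<1$ for all $s\in C$, $a\in B(s)$, $i\in I$, and $b_i\notin B_i(s)$. Player $i$ \emph{can exit} the trap if $B_i(s)\ne A_i$ for some $s\in C$.
\end{definition}

Suppose there is a single non-absorbing state, and join two non-absorbing action profiles when they differ in one coordinate. The traps are then the connected components that are product sets, which are the rectangular components of \cite{SV25}. In an L-shaped game the non-absorbing profiles are three corners of a $2\times2$ square, so there is no trap.

\subsection{Main Results}

\begin{theorem}
\label{theorem:main}
For every $\ep>0$, every stochastic game has a uniform sunspot $\ep$-equilibrium that is $\ep$-generated by an automaton with at most $5|I||S|^3$ nodes.
\end{theorem}

\begin{corollary}
\label{corollary:algebraic}
A stochastic game with rational payoffs and transitions has a uniform sunspot equilibrium payoff whose coordinates are algebraic numbers. Such a payoff can be computed exactly.
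\end{corollary}

Both statements are proved in Section~\ref{section:general}. The next two concern the game without signals.

\begin{theorem}
\label{theorem:stationary}
Let $\Gamma$ be a positive recursive game in which at most one player can exit each trap. Then for every $\ep>0$ the game $\Gamma$ has an $\ep$-almost stationary uniform $\ep$-equilibrium.
\end{theorem}

\begin{theorem}
\label{theorem:example}
There is a three-player positive recursive quitting game $\Gamma$ with the following property. For every $N\in\dN$ there is $\ep>0$ such that no uniform $\ep$-equilibrium of $\Gamma$ is $\ep$-generated by a signal-free automaton with at most $N$ nodes.
\end{theorem}

\section{Certificates}
\label{section:certificates}

In this section we reduce the construction of an equilibrium to finitely many inequalities. We start with a bound on total variation, of the type used by \cite{Simon}.

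\begin{lemma}
\label{lemma:variation}
Let $(y_t)$ be a finite Markov chain with $k$ transient states, and let $W$ be a harmonic function with values in $[0,2]^I$. Then
\[
\E\sum_t\norm{W(y_{t+1})-W(y_t)}\le2k.
\]
\end{lemma}

\begin{proof}
The function $W$ is constant on each recurrent class. Let $y$ be transient, and let $e>0$ be the probability that the chain started at $y$ never returns. By optional stopping, $\norm{W(y')-W(y)}$ is at most twice the probability that the chain started at $y'$ never visits $y$. Hence the expected jump of $W$ from $y$ is at most $2e$. The expected number of visits to $y$ is at most $1/e$.
\end{proof}

From now on the lotteries of an automaton may also select an additional absorbing element $\partial$, called \emph{breakdown}. When the players follow the automaton, $(z_t)$ is a Markov chain on $Z\cup\{\partial\}$. For a function $W$ on this set and $a_i\in\supp x_i(z)$, denote by $W_i(z,a_i)$ the expectation of $W_i(z_{t+1})$ given $z_t=z$ and $a_i^t=a_i$.

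\begin{definition}
A \emph{$\rho$-certificate} is an automaton together with a function $W:Z\cup\{\partial\}\to[0,2]^I$, with $W(\partial)=(2,\dots,2)$, such that:
\begin{itemize}
\item[(C1)] $W$ is harmonic, and on every recurrent class in $Z$ it equals the long-run average payoff.
\item[(C2)] $|W_i(z,a_i)-W_i(z)|\le\rho$ for all $z\in Z$, $i\in I$, and $a_i\in\supp x_i(z)$.
\item[(C3)] $\bar v_i(s(z),x(z))\le W_i(z)+\rho$ for all $z\in Z$ and $i\in I$.
\item[(C4)] From every initial state, breakdown occurs with probability at most $\rho$.
\end{itemize}
Its \emph{payoff} is $w(s):=\E[W(z_1)\mid s_1=s]$.
\end{definition}

\begin{lemma}
\label{lemma:verification}
For every $\ep\in(0,1)$ and $N\in\dN$ there is $\rho>0$ with the following property. For every $\rho$-certificate with at most $N$ nodes and payoff $w$, there is a profile $\sigma$, $\ep$-generated by an automaton with the same nodes, such that for all large $T$,
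\begin{equation}
\label{eq:target}
\gamma_i^T(s,\sigma_i',\sigma_{-i})-\tfrac\ep3\le w_i(s)\le\gamma_i^T(s,\sigma)+\tfrac\ep3\qquad\text{for all }s,\ i,\ \sigma_i'.
\end{equation}
In particular, $\sigma$ is a uniform sunspot $\ep$-equilibrium. If the certificate has one node at each state and never breaks down, then $\sigma$ does not use the signals.
\end{lemma}

\begin{proof}
Set $\xi:=\ep/12$ and $\beta:=2\rho+2|I|N\rho/\xi^2$. Choose $\rho$ so small that $2\rho+|I|\beta^{1/(|I|+1)}\le\xi$.

\medskip\noindent\textbf{Step 1: The alarm}\\
Let $D_i^t:=W_i(z_t,a_i^t)-W_i(z_t)$, and let $T_1\ge1$ be specified below. The alarm $\tau$ is the first stage $t$ at which, after the draw of $z_t$, one of the following holds:
\begin{itemize}
\item[(A1)] At stage $t-1$ some player chose an action outside her prescribed support.
\item[(A2)] $z_t=\partial$.
\item[(A3)] $\sum_{k<t}D_i^k>\xi$ for some player $i$.
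\item[(A4)] $t>T_1$, and either $z_t$ is transient or the average payoff in stages $1,\dots,t-1$ is at distance more than $\xi$ from $W(z_t)$.
\end{itemize}
Since breakdown raises the alarm, we obtain an ordinary automaton by reassigning its probability to any node at the current state.

Suppose the players follow the automaton. Then $(D_i^t)_t$ are martingale differences. By (C2) and Lemma~\ref{lemma:variation},
\[
\E\sum_t(D_i^t)^2\le\rho\,\E\sum_t|D_i^t|\le2N\rho.
\]
By Kolmogorov's inequality, (A3) occurs with probability at most $2|I|N\rho/\xi^2$. By (C1) and the ergodic theorem, we can choose $T_1$ so that the probability that (A4) occurs and breakdown never occurs is at most $\rho$. With (C4) this gives $\prob(\tau<\infty)\le\beta\le\xi$.

\medskip\noindent\textbf{Step 2: Whom to punish}\\
After (A1) we blame a player who left her support. For the other alarms we use a likelihood-ratio version of the principle of \cite{Alon}. Reveal the play one item at a time: the node, then the actions in the order of the players, then the next state. Let $L$ be the conditional probability of $\{\tau<\infty\}$ given the revealed items, computed as if all players follow the automaton. Let $\Lambda_j$ be the product of the factors by which $L$ changes when the actions of player $j$ are revealed, with $0/0:=1$. Define $\Lambda_0$ in the same way for nodes and states. At the alarm we blame a player with maximal $\Lambda_j$.

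Under $\sigma$, the players follow the automaton before $\tau$. From stage $\tau$ on they punish the blamed player as in Theorem~\ref{theorem:neyman}.

Suppose only player $i$ deviates. As long as she stays in her support, each $\Lambda_j$ with $j\in(I\cup\{0\})\setminus\{i\}$ is a non-negative martingale that starts at $1$. Hence, except with probability $|I|\beta^{1/(|I|+1)}$, all of them stay below $\beta^{-1/(|I|+1)}$. At an alarm other than (A1), $L$ has risen from at most $\beta$ to $1$, so the product of the $|I|+1$ processes is at least $1/\beta$. If the others stayed below $\beta^{-1/(|I|+1)}$, then $\Lambda_i$ is the largest. Thus a player other than $i$ is blamed with probability at most $|I|\beta^{1/(|I|+1)}$.

\medskip\noindent\textbf{Step 3: The payoffs}\\
Fix a strategy of player $i$, and set $Y_t:=W_i(z_{t\wedge\tau})$. If the alarm is of type (A1), set instead $Y_t:=Y_{\tau-1}$ for $t\ge\tau$, and $D_i^{\tau-1}:=0$. Then $Y_t-\sum_{k<t\wedge\tau}D_i^k$ is a martingale, and the sum never exceeds $\xi+\rho$. By (A4), $Y_t$ is constant from stage $T_1+1$ on. Its final value $Y$ therefore satisfies $\E Y\le w_i(s)+\xi+\rho$.

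For every $t$,
\begin{equation}
\label{eq:punish}
\E\bigl[v_i(s_t)\mathbf 1_{\tau=t}\bigr]\le\E\bigl[(Y+\rho)\mathbf 1_{\tau=t}\bigr].
\end{equation}
For (A1) this is (C3), applied conditionally on the history and on player $i$'s action at stage $t-1$. For the other alarms it holds pointwise, by (C3), Eq.~\eqref{eq:threat}, and $W_i(\partial)=2$.

Let $t':=\min\{\tau,T+1\}$. By (A4), player $i$'s total payoff before stage $t'$ is at most $(t'-1)(Y+\xi)+T_1$. If she is blamed at $\tau\le T$, her conditional expected total payoff in the remaining stages is at most $(T-\tau+1)(v_i(s_\tau)+\xi)+T_\xi$. By Eq.~\eqref{eq:punish} and Step~2,
\[
\gamma_i^T(s,\sigma_i',\sigma_{-i})\le\E Y+\xi+\rho+|I|\beta^{1/(|I|+1)}+\frac{T_1+T_\xi}{T}\le w_i(s)+4\xi
\]
whenever $T\ge(T_1+T_\xi)/\xi$.

If nobody deviates, then $\E Y=w_i(s)$, and on $\{\tau=\infty\}$ the average payoff is at least $Y-\xi$ for $T\ge T_1$. Hence $\gamma_i^T(s,\sigma)\ge w_i(s)-\xi-2\beta$. This proves Eq.~\eqref{eq:target}. Finally, the discounted payoff is an average of the $T$-stage payoffs, and the weight of each fixed $T$ vanishes as $\lambda\to0$.
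\end{proof}

\section{General Stochastic Games}
\label{section:general}

By Lemma~\ref{lemma:verification}, Theorem~\ref{theorem:main} is a consequence of the following result.

\begin{lemma}
\label{lemma:certificate}
For every $\rho>0$, every stochastic game has a $\rho$-certificate with at most $5|I||S|^3$ nodes.
\end{lemma}

Throughout the section $\rho\in(0,1)$ is fixed, and
\[
\eta:=\frac{\rho^2}{120|S|},\qquad\zeta:=14\eta.
\]
We may assume $\rho$ is so small that, for every player $i$, distinct values of $v_i$ differ by more than $30\eta$.

The plan is as follows. We first remove sets of states in which the play can stay forever. On the other states we construct, by a fixed-point argument, a stationary profile that breaks down at a small rate $\mu$ and is occasionally interrupted by an excursion of bounded size. We then show that breakdown at rate $\mu$ becomes unlikely as $\mu\to0$. Otherwise the play would linger in a set that either should have been removed, or can be left by an excursion.

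\subsection{Solved Sets}

\begin{definition}
A non-empty set $C\subseteq S$ is \emph{solved} if there is an automaton on $C$ with the following properties. It has between $1$ and $|S|+1$ nodes at each state of $C$, it never leaves $C$ or breaks down, and its nodes form an irreducible chain. Moreover, its long-run average payoff $\gamma$ satisfies $\bar v_i(s(z),x(z))\le\gamma_i+10\eta$ for all $z$ and $i$.
\end{definition}

Fix a maximal family of disjoint solved sets, and let $S_0$ be the complement of their union. Then $S_0$ contains no solved set. For $s\notin S_0$, let $w(s)$ be the payoff $\gamma$ of the solved set that contains $s$, and let $u_i(s):=\min\{v_i(s),w_i(s)\}$. By Eq.~\eqref{eq:threat}, $u_i(s)\ge v_i(s)-10\eta$. The functions $w$ and $u_i$ below always take these values outside $S_0$.

\subsection{Defensive Actions}

The \emph{loss} of the action $a_i$ at $(s,x)$ is
\[
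\ell_i(s,a_i,x):=\bar v_i(s,x)-Pv_i(s,a_i,x_{-i})\ge0.
\]
The next lemma provides a mixed action that protects player $i$ both against $x_{-i}$ and against a tremble of any one opponent.

\begin{lemma}
\label{lemma:defensive}
Suppose $\lambda+\norm{v^\lambda-v}\le\eta^2$. Let $\mathcal D_i(s,x,\lambda)$ be the set of $d\in\Delta(A_i)$ such that:
\begin{itemize}
\item[(D1)] $\lambda g_i(s,d,x_{-i})+(1-\lambda)Pv_i^\lambda(s,d,x_{-i})\ge v_i^\lambda(s)$.
\item[(D2)] Every action in $\supp d$ has loss at most $3\eta$.
\item[(D3)] For every $j\ne i$ and $a_j\in A_j$,
\[
(1-\eta)Pv_i(s,d,x_{-i})+\eta Pv_i(s,d,a_j,x_{-i,j})\ge v_i(s)-3\eta^2.
\]
\end{itemize}
This set is non-empty and convex, and its graph is closed in $(x,\lambda)$.
\end{lemma}

\begin{proof}
Only non-emptiness requires proof. Let $F(a):=\lambda g_i(s,a)+(1-\lambda)Pv_i^\lambda(s,a)$. Then $F\in[0,1]$ and $|F(a)-Pv_i(s,a)|\le\eta^2$. Consider the matrix game whose rows are the actions $a_i$ with loss at most $3\eta$. Column $0$ pays $F(a_i,x_{-i})-v_i^\lambda(s)$. For $j\ne i$, column $(j,a_j)$ pays
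\[
(1-\eta)F(a_i,x_{-i})+\eta F(a_i,a_j,x_{-i,j})-v_i^\lambda(s)+\eta^2.
\]
If the value is non-negative, an optimal strategy of the row player satisfies (D1)--(D3).

Let $q$ be a distribution over the columns, and let $p:=\eta(1-q_0)$. Row $a_i$ yields $F(a_i,\bar y)-v_i^\lambda(s)+\eta p$. Here $\bar y$ is the correlated profile in which, with probability $\eta q_{j,a_j}$, player $j$ alone switches from $x_j$ to $a_j$, and otherwise nobody switches. Let $y_{-i}$ be the product profile in which the opponents switch independently with the same probabilities. Under $y_{-i}$, nobody switches with probability at least $1-p$, and $j$ alone switches to $a_j$ with probability at least $(1-p)\eta q_{j,a_j}$. So the total variation distance between $\bar y$ and $y_{-i}$ is at most $p^2\le\eta p$.

Let $a_i$ maximize $F(\cdot,y_{-i})$. Since $y_{-i}$ is within $\eta$ of $x_{-i}$ in total variation, the loss of $a_i$ is at most $2\eta+2\eta^2\le3\eta$, so $a_i$ is a row. By Eq.~\eqref{eq:minmax}, $F(a_i,y_{-i})\ge v_i^\lambda(s)$. Hence $a_i$ yields a non-negative payoff against $q$.
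\end{proof}

We now choose the discount rate in (D1). In the strategy of \cite{MN} it is driven by an unbounded counter. Here it depends only on the state. With $K$ as in Theorem~\ref{theorem:neyman}, common to all players and states, define
\[
f_{i,s}(\theta):=\theta v_i^{1/\theta}(s)+\theta^{1-1/(2K)}-10\eta\theta.
\]
As $\theta\to\infty$, the first two derivatives of $\theta v_i^{1/\theta}(s)$ are $v_i(s)+O(\theta^{-1/K})$ and $O(\theta^{-1-1/K})$. Hence we can fix $\theta_0\ge2$ such that, for all $\theta\ge\theta_0$, Lemma~\ref{lemma:defensive} applies to $\lambda=1/\theta$, and
\[
f_{i,s}''(\theta)<0,\qquad v_i(s)-10\eta<f_{i,s}'(\theta)<v_i(s).
\]
Let $\mu\in(0,1/\theta_0)$. For $r\in[0,1]$, let $\theta_i(s,r)$ be the unique maximizer of $f_{i,s}(\theta)-\theta r$ over $[\theta_0,1/\mu]$. It is continuous in $r$. It equals $\theta_0$ when $r=v_i(s)$, and it equals $1/\mu$ when $r\le v_i(s)-10\eta$.

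\begin{definition}
A \emph{defense} of player $i$ against $x\in X^{S_0}$ is a pair $d_i\in\Delta(A_i)^{S_0}$, $u_i\in[0,1]^{S_0}$ such that for every $s\in S_0$,
\begin{align}
d_i(s)&\in\mathcal D_i\bigl(s,x(s),1/\theta_i(s,u_i(s))\bigr),\label{eq:d}\\
u_i(s)&=\min\bigl\{v_i(s),\ 2\mu+(1-\mu)Pu_i(s,d_i(s),x_{-i}(s))\bigr\}.\label{eq:u}
\end{align}
\end{definition}

\begin{lemma}
\label{lemma:defense}
Every defense satisfies:
\begin{itemize}
\item[(a)] $u_i\ge v_i-10\eta-2\norm{v^\mu-v}$.
\item[(b)] There is $H_i:S\to\dR$ such that for every $s\in S_0$,
\[
(g_i+PH_i)(s,d_i(s),x_{-i}(s))-H_i(s)\ge v_i(s)-\eta.
\]
Moreover, $\mu\norm{H_i}\to0$ as $\mu\to0$, uniformly over $x$ and the defense.
\end{itemize}
\end{lemma}

\begin{proof}
We drop the index $i$, and write $\E$ for the expectation over the next state $s'$ under $(s,d_i(s),x_{-i}(s))$.

(a) Let $s$ maximize $v^\mu-u$, with maximum $M$. Suppose $M>10\eta+\norm{v^\mu-v}$. Then $u(s)<v(s)-10\eta$. Therefore $s\in S_0$, the discount rate at $s$ is $\mu$, and $u(s)=2\mu+(1-\mu)\E u$. By (D1), $v^\mu(s)\le\mu+(1-\mu)\E v^\mu$. Subtracting gives $M\le(1-\mu)M-\mu$, a contradiction. This proves (a).

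(b) Define
\[
H(s):=\max_{\theta\in[\theta_0,1/\mu]}\bigl\{f_s(\theta)-(\theta-\theta_0)u(s)\bigr\}.
\]
Clearly $H(s)\ge f_s(\theta_0)$. Since $f_s(\theta)=\theta(v(s)-10\eta)+O(\theta^{1-1/(2K)})$, part (a) gives
\[
\mu H(s)\le O(\mu^{1/(2K)})+2\norm{v^\mu-v}+\mu\theta_0.
\]
Thus $\mu\norm H\to0$.

Fix $s\in S_0$, and let $\theta:=\theta(s,u(s))$ and $\lambda:=1/\theta$. By (D1),
\[
\E f_{s'}(\theta)-f_s(\theta)=\theta\bigl(\E v^\lambda-v^\lambda(s)\bigr)\ge\E v^\lambda-g,
\]
and $\E v^\lambda\ge v^\lambda(s)-\lambda\ge v(s)-\eta$. Also $(\theta-\theta_0)(\E u-u(s))\le0$. Indeed, if $u(s)=v(s)$ then $\theta=\theta_0$, and otherwise $u(s)\ge\E u$ by Eq.~\eqref{eq:u}. Consequently
\[
\E H\ge\E f_{s'}(\theta)-(\theta-\theta_0)\E u\ge H(s)+v(s)-\eta-g.\qedhere
\]
\end{proof}

\subsection{Excursions}

Let $\mathcal W$ be the compact convex set of functions $w:S\cup\{\partial\}\to[0,2]^I$ that take the prescribed values on $S\setminus S_0$ and satisfy $w(\partial)=(2,\dots,2)$.

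An \emph{excursion} at $s\in S_0$ is an automaton with at most $2|I||S|$ nodes and one initial node, located at $s$. Its lotteries may select $\partial$ or the instruction ``stop'', and from every node one of the two is eventually selected with probability $1$. Its \emph{outcome} is either $\partial$ or the state at which it stops. Given $w\in\mathcal W$, let $W(z)$ be the expectation of $w$ at the outcome, starting from node $z$. Stopping at $s'$ is assigned the value $w(s')$.

\begin{definition}
An excursion at $s$ with outcome distribution $\nu$ is \emph{admissible} at $w\in\mathcal W$ if:
\begin{itemize}
\item[(E1)] (C2) and (C3) hold with strict inequalities at all its nodes.
\item[(E2)] $\displaystyle\zeta(1-\nu(s))\le\nu(\partial)<\frac{\rho}{4|S|}\sum_{s'\in S\cup\{\partial\}}\nu(s')\norm{w(s')-w(s)}$.
\item[(E3)] For every player $i$, either $w_i(s)>v_i(s)$ or $\sum_{s'}\nu(s')w_i(s')>w_i(s)$.
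\end{itemize}
\end{definition}

Condition (E2) implies $\nu(\partial)>0$. A fixed excursion is admissible on a relatively open subset of $\mathcal W$. Let $U_s$ be the union of these sets, and define
\[
\kappa_s(w):=\tfrac12\min\{1,\operatorname{dist}(w,\mathcal W\setminus U_s)\}.
\]
A locally finite partition of unity on $U_s$ gives a continuous map $w\mapsto\nu_s(w)$, where $\nu_s(w)$ is a finite convex combination of outcome distributions of excursions that are admissible at $w$. The product $\kappa_s\nu_s$, set to $0$ outside $U_s$, is continuous on $\mathcal W$.

The next lemma will supply excursions of the required size. In its application, $r^i$ is the payoff when player $i$ exits, and $c$ is the payoff when the excursion stops without an exit. Player $i$ is indifferent about exiting when her continuation payoff is $r_i^i$.

\begin{lemma}
\label{lemma:lottery}
Let $J$ be a non-empty finite set. Let $c\in[0,2]^J$ and $r^i\in[0,2]^J$ satisfy $r_i^i<c_i$ for all $i\in J$. Define
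\[
O:=\{y\in[0,2]^J: y_j\ge r_j^j\text{ for all }j\in J\},\qquad F_i:=\{y\in O:y_i=r_i^i\}.
\]
There are a non-empty set $J'\subseteq J$ and points $y^i\in F_i$, $i\in J'$, such that every $y^k$, $k\in J'$, is a convex combination of $c$ and the points $(1-\eta)y^i+\eta r^i$, $i\in J'$.
\end{lemma}

\begin{proof}
For $y\in F_i$ let $y':=(1-\eta)y+\eta r^i$, and let $T_i(y)$ be the first point of $O$ on the segment from $y'$ to $c$. The weight of $c$ in $T_i(y)$ is
\[
\max_{j\in J}\frac{(r_j^j-y_j')^+}{(r_j^j-y_j')^++c_j-r_j^j},
\]
so $T_i$ is continuous. If this weight is $0$ then $T_i(y)\in F_i$. Otherwise $T_i(y)\in F_j$ for a maximizing $j$. Let $\Pi_k:O\to F_k$ be the map that replaces coordinate $k$ by $r_k^k$.

Consider triples $(y,\pi,m)$, where $y\in\times_iF_i$, $\pi$ is a stochastic matrix on $J$, and $m\in\Delta(J)$. Map such a triple to the set of triples $(\tilde y,\tilde\pi,m\pi)$ such that $\tilde\pi(i,k)=0$ whenever $T_i(y^i)\notin F_k$, and
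\[
(m\pi)_k\,\tilde y^k=\sum_{i\in J}m_i\pi(i,k)\,\Pi_kT_i(y^i)\qquad\text{for all }k\in J.
\]
Since each $F_k$ is convex and compact, this correspondence has non-empty convex values and a closed graph. By Kakutani's Theorem it has a fixed point. At the fixed point, $\Pi_k$ acts as the identity on every term with positive weight. Take $J':=\supp m$. Then each $y^k$, $k\in J'$, is an average of the points $T_i(y^i)$, $i\in J'$.
\end{proof}

\subsection{An Auxiliary Markov Chain}

Given $x\in X^{S_0}$ and $w\in\mathcal W$, define a Markov chain $Q$ on $S\cup\{\partial\}$. Elements outside $S_0$ are absorbing, and for $s\in S_0$,
\begin{equation}
\label{eq:Q}
Q(s,\cdot):=\mu\mathbf 1_\partial+(1-\mu)\bigl[(1-\kappa_s(w))P(\cdot\mid s,x(s))+\kappa_s(w)\nu_s(w)\bigr].
\end{equation}
Define the \emph{regret} of an action and an auxiliary continuous function by
\begin{align*}
R_i(s,a_i)&:=\max_{b_i}Pw_i(s,b_i,x_{-i}(s))-Pw_i(s,a_i,x_{-i}(s))\in[0,2],\\
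G_i(s)&:=\max_{a_i}\Bigl\{R_i(s,a_i)-\tfrac2\eta\bigl(\ell_i(s,a_i,x(s))-3\eta\bigr)^+\Bigr\}.
\end{align*}
If $G_i(s)\le\rho$, then every action with loss at most $3\eta$ has regret at most $\rho$. If $G_i(s)\ge\rho$, then some action has loss at most $4\eta$ and regret at least $\rho$. In the next lemma a player defends herself when doing so is cheap, and plays a best reply otherwise.

\begin{lemma}
\label{lemma:fixed}
For every $\mu\in(0,1/\theta_0)$ there are $x$, $w$, and $(d_i,u_i)_{i\in I}$ such that:
\begin{itemize}
\item[(F1)] $(d_i,u_i)$ is a defense against $x$.
\item[(F2)] $x_i(s)=(1-\alpha_i(s))d_i(s)+\alpha_i(s)b_i(s)$, where $b_i(s)$ is supported on actions with zero regret and $\alpha_i(s)\in[0,1]$. Moreover, $\alpha_i(s)=0$ if $G_i(s)<\rho$, and $\alpha_i(s)=1$ if $G_i(s)>\rho$.
\item[(F3)] $w$ is harmonic for $Q$.
\end{itemize}
In every such solution, all actions in $\supp x_i(s)$ have regret at most $\rho$, and $w_i\ge u_i$ on $S$.
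\end{lemma}

\begin{proof}
Map $(d,u,x,w)$ to the right-hand sides of Eq.~\eqref{eq:d}, Eq.~\eqref{eq:u}, and (F2), together with $Qw$. This correspondence on a compact convex set has non-empty convex values and a closed graph. Kakutani's Theorem gives a solution. The bound on the regrets follows from (F2) and (D2).

Suppose $M:=\max_s(u_i(s)-w_i(s))>0$, and let $s$ attain the maximum. Then $s\in S_0$ and $w_i(s)<v_i(s)$. By (E3), the expectation of $w_i$ under $\nu_s(w)$ is at least $w_i(s)$ whenever $\kappa_s(w)>0$. Hence (F3) gives the first inequality in
\begin{align*}
w_i(s)&\ge2\mu+(1-\mu)Pw_i(s,x(s))\\
&\ge2\mu+(1-\mu)Pw_i(s,d_i(s),x_{-i}(s))\ge u_i(s)-(1-\mu)M.
\end{align*}
The second follows from (F2), and the third from Eq.~\eqref{eq:u}. This contradicts the choice of $s$.
\end{proof}

\subsection{The Auxiliary Chain Ends Quickly}

For every $\mu$ fix a solution from Lemma~\ref{lemma:fixed}. For $s\in S_0$, let $n(s)$ be the expected number of visits of $Q$ to $s$, summed over all initial states.

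\begin{lemma}
\label{lemma:quick}
$\mu\sum_{s\in S_0}n(s)\to0$ as $\mu\to0$.
\end{lemma}

\begin{proof}
Suppose not. Then along some sequence $\mu\to0$, the quantity $\mu n(s_0)$ is bounded away from $0$ for some $s_0\in S_0$. Set
\[
\hat n(s):=(1-\mu)(1-\kappa_s(w))n(s)\ge n(s)/4\qquad(s\in S_0),
\]
and $\hat n(s):=0$ outside $S_0$. This is the expected number of times that $x(s)$ is played. Pass to a subsequence along which $x\to x^*$, $w\to w^*$, all $b_i(s)$ converge, and all of $\mu\hat n(s)$, $\alpha_i(s)\hat n(s)$, and $\hat n(s)x(s)(a)$ converge in $[0,\infty]$. The symbol $O(\cdot)$ refers to this subsequence. By Lemmas~\ref{lemma:defense}(a) and~\ref{lemma:fixed},
\begin{equation}
\label{eq:IR}
w_i^*\ge v_i-10\eta\quad\text{on }S.
\end{equation}

\medskip\noindent\textbf{Step 1: A set in which the play lingers}\\
Breakdown occurs at most once from each initial state, so $\sum_{s\in S_0}n(s)Q(s,\partial)\le|S|$. Hence $\mu n(s)$ is bounded. By (E2), so is $n(s)\kappa_s(w)(1-\nu_s(w)(s))$. Counting the arrivals at a state, we obtain
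\begin{equation}
\label{eq:flow}
\sum_{s\in S_0}\hat n(s)P(s'\mid s,x(s))=\hat n(s')+O(1)\qquad\text{for all }s'\in S.
\end{equation}

Call $(s,a)$ \emph{heavy} if $\hat n(s)x(s)(a)\to\infty$. Draw an \emph{edge} from $s$ to $s'$ if $P(s'\mid s,a)>0$ for some heavy $(s,a)$. Summing Eq.~\eqref{eq:flow} over a set of states shows that if no edge leaves the set, then no edge enters it.

Let $C$ consist of $s_0$ and the states reachable from it. No edge leaves or enters $C$. Applying the same observation to the states reachable from any $s\in C$ shows that $C$ is strongly connected. On $C$ we have $\hat n\to\infty$, so $C\subseteq S_0$. For every function $F$ on $S$, which may depend on $\mu$, Eq.~\eqref{eq:flow} yields
\begin{equation}
\label{eq:telescope}
\sum_{s\in C}\hat n(s)\bigl(PF(s,x(s))-F(s)\bigr)=O(\norm F).
\end{equation}

For $s\in C$, every profile in $\supp x^*(s)$ is heavy, so $x^*$ keeps the play in $C$. Let $m\in\Delta(C)$ be the normalized limit of $\mu\hat n$ on $C$. By Eq.~\eqref{eq:telescope}, $m$ is invariant under $x^*$. By Lemma~\ref{lemma:variation} applied to $Q$, the function $w^*$ takes the same value at both ends of every edge. Denote its constant value on $C$ by $c$, and set
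\[
V_i:=\max_{s\in C}\bar v_i(s,x^*(s)).
\]

\medskip\noindent\textbf{Step 2: Moving inside $C$}\\
For each edge from $s\in C$ to $s'$, choose a heavy $(s,a)$ that produces it, and define
\[
x_i^{s,s'}:=\bigl(1-\tfrac{\eta}{|I|}\bigr)x_i^*(s)+\tfrac{\eta}{|I|}a_i.
\]
Replacing some coordinates of $a$ by actions in the supports of $x^*(s)$ reduces its probability under $x(s)$ by at most a bounded factor. So every profile in $\supp x^{s,s'}$ is heavy. Thus $x^{s,s'}$ keeps the play in $C$, moves to $s'$ with positive probability, and satisfies $\bar v_i(s,x^{s,s'})\le V_i+\eta$.

The \emph{route} to a target in $C$ plays, at every other state of $C$, the profile of the first edge of a shortest path to the target. It reaches the target with probability $1$.

\medskip\noindent\textbf{Step 3: Active and passive players}\\
Call player $i$ \emph{active} if there are $s^i\in C$ and $e_i\in A_i$ with
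\begin{equation}
\label{eq:active}
Pw_i^*(s^i,e_i,x_{-i}^*(s^i))\le c_i-\rho,\qquad Pv_i(s^i,e_i,x_{-i}^*(s^i))\ge V_i-7\eta,
\end{equation}
and \emph{passive} otherwise. We claim that every passive player $i$ satisfies:
\begin{itemize}
\item[(P1)] $v_i$ takes a constant value $v_i(C)$ on $C$, and $V_i\le v_i(C)+3\eta$.
\item[(P2)] $Pv_i(s,a_j,x_{-j}^*(s))\ge v_i(C)-3\eta$ for all $s\in C$, $j\ne i$, and $a_j\in A_j$.
\item[(P3)] $\sum_{s\in C}m(s)g_i(s,x^*(s))\ge v_i(C)-\eta$.
\end{itemize}

Say that player $i$ \emph{defends} at $s\in C$ if $\alpha_i(s)\hat n(s)$ is bounded. In that case $d_i(s)\to x_i^*(s)$, so $x_i^*(s)$ satisfies (D2) and (D3) against $x^*(s)$.

Suppose she does not defend at $s$, and take $a_i$ in the support of $\lim b_i(s)$. Then $(s,(a_i,a_{-i}))$ is heavy for every $a_{-i}\in\supp x_{-i}^*(s)$. So in the limit $a_i$ is a best reply, and it yields $c_i$. Moreover, $\alpha_i(s)>0$ implies $G_i(s)\ge\rho$, and this inequality passes to the limit. Hence some action yields at most $c_i-\rho$ and has loss at most $4\eta$. If $\bar v_i(s,x^*(s))\ge V_i-3\eta$, this action satisfies Eq.~\eqref{eq:active}. We conclude that a passive player defends at every $s\in C$ with $\bar v_i(s,x^*(s))\ge V_i-3\eta$.

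Let $i$ be passive, let $M:=\max_Cv_i$, and let $C':=\{s\in C:v_i(s)=M\}$. At a state $s$ that attains $V_i$, (D2) gives $M\ge Pv_i(s,x^*(s))\ge V_i-3\eta$. By Eq.~\eqref{eq:threat}, she therefore defends at all states of $C'$.

Put $h:=u_i-M+20\eta$ and $F:=\max\{h,0\}$. For small $\mu$, Lemma~\ref{lemma:defense}(a) gives $h>0$ on $C'$. Since $u_i\le v_i$ and distinct values of $v_i$ differ by more than $30\eta$, we have $h\le-10\eta$ on $C\setminus C'$. Hence, by Eq.~\eqref{eq:u} and (F2), for $s\in C'$,
\[
PF(s,x(s))-F(s)\ge10\eta\,P(C\setminus C'\mid s,x(s))-2\mu-\alpha_i(s).
\]
For $s\in C\setminus C'$ the left-hand side is non-negative. By Eq.~\eqref{eq:telescope}, the sum $\sum_{s\in C'}\hat n(s)P(C\setminus C'\mid s,x(s))$ is bounded. So no edge leaves $C'$, and $C'=C$. This proves (P1), and shows that she defends throughout $C$.

Since $Pv_i(s,x^*(s))=v_i(C)$, condition (D3) gives (P2). For (P3), multiply the inequality of Lemma~\ref{lemma:defense}(b) by $\mu\hat n(s)$ and sum over $C$. Replacing $d_i$ by $x_i$ changes the sum by $O(\mu+\mu\norm{H_i})$. By Eq.~\eqref{eq:telescope}, the terms that involve $H_i$ then add up to $O(\mu\norm{H_i})$. Both errors vanish, and (P3) follows.

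\medskip\noindent\textbf{Step 4: Some player is active}\\
Suppose all players are passive. Let $q^0$ give weight $m(s)$ to a node at $s$ that prescribes $x^*(s)$. For every edge in $C$ create a node at $s$ that prescribes $x^{s,s'}$. Choosing uniformly among the edge nodes at the current state defines an irreducible chain. Let $q^1$ be its invariant distribution, and let $q:=(1-\eta)q^0+\eta q^1$.

Consider the automaton on $\supp q$ that draws a node at the current state with probability proportional to $q$. It is irreducible, it has at most $|S|+1$ nodes at each state, and $q$ is its invariant distribution. By (P3), its average payoff to player $i$ is at least $v_i(C)-2\eta$. By (P1) and Step~2, her threat levels are at most $v_i(C)+4\eta$. So $C\subseteq S_0$ is solved, a contradiction.

\medskip\noindent\textbf{Step 5: Constructing an excursion}\\
Let $J\ne\emptyset$ be the set of active players. For $i\in J$ define $r^i\in[0,2]^I$ by
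\[
r_j^i:=(1-\zeta)Pw_j^*(s^i,e_i,x_{-i}^*(s^i))+2\zeta.
\]
By Eqs.~\eqref{eq:IR} and~\eqref{eq:active} and by (P2),
\begin{equation}
\label{eq:r}
V_i-17\eta\le r_i^i\le c_i-\tfrac\rho2,\qquad r_j^i\ge v_j(C)-13\eta+\zeta>v_j(C)\quad(j\notin J).
\end{equation}
Apply Lemma~\ref{lemma:lottery} to the coordinates in $J$. In these coordinates, write
\[
y^k=p_{k0}\,c+\sum_{i\in J'}p_{ki}\bigl((1-\eta)y^i+\eta r^i\bigr),\qquad k\in J'.
\]
Note that $e_i\notin\supp x_i^*(s^i)$, because actions in this support yield $c_i$.

The excursion at $s_0$ has two modes for every $i\in J'$, each with at most one node per state of $C$. It starts in one of the outbound modes.
\begin{itemize}
\item In the \emph{outbound mode of $i$}, the players follow the route to $s^i$. At $s^i$, player $i$ plays $(1-\eta)x_i^*(s^i)+\eta e_i$ and the others play $x_{-i}^*(s^i)$. If $e_i$ is realized, the excursion breaks down with probability $\zeta$, and otherwise it stops at the next state. If $e_i$ is not realized, the return mode of $i$ begins.
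\item In the \emph{return mode of $k$}, the players follow the route to $s_0$. Once the state is $s_0$, the excursion stops with probability $p_{k0}$, and enters the outbound mode of $i$ with probability $p_{ki}$.
\end{itemize}
There are at most $2|I||S|$ nodes. Each outbound mode ends the excursion with probability $\eta$, so the excursion ends with probability $1$.

\medskip\noindent\textbf{Step 6: The excursion is admissible at $w^*$}\\
The function $W$ is constant within each mode, and its values are convex combinations of $c$ and the vectors $r^i$. In the coordinates $J$ it equals $y^i$ in the return mode of $i$, and $(1-\eta)y^i+\eta r^i$ in the outbound mode. Indeed, these values solve the one-step equations, whose solution is unique because the excursion ends.

Along the routes, the differences in (C2) are $0$. At the node where $e_i$ may be played, they are $0$ for player $i$, since $y_i^i=r_i^i$, and at most $2\eta$ for the others. All threat levels of player $j$ are at most $V_j+\eta$. If $j\in J$, then $W_j\ge r_j^j-2\eta\ge V_j-19\eta$. If $j\notin J$, then $W_j\ge v_j(C)-10\eta\ge V_j-13\eta$ by Eqs.~\eqref{eq:IR} and~\eqref{eq:r}. As $20\eta<\rho$, condition (E1) holds.

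Let $\pi_i$ be the probability that $e_i$ is realized in the outbound mode of $i$, and let $\pi:=\sum_i\pi_i>0$. Then $\nu(\partial)=\zeta\pi$ and $1-\nu(s_0)\le\pi$. By Eq.~\eqref{eq:r},
\[
\frac{\rho}{4|S|}\sum_{s'}\nu(s')\norm{w^*(s')-c}\ge\frac{\rho}{4|S|}\sum_i\pi_i|r_i^i-c_i|\ge15\eta\pi>\zeta\pi.
\]
So (E2) holds.

If $j\in J$, then $c_j\ge V_j-17\eta+\rho/2>v_j(s_0)$. If $j\notin J$ and $c_j\le v_j(s_0)$, then $r_j^i>c_j$ for all $i$, so the expected value $(1-\pi)c_j+\sum_i\pi_ir_j^i$ of the outcome exceeds $c_j$. Hence (E3) holds.

Thus $w^*\in U_{s_0}$. By continuity, $Q(s_0,\partial)$ is bounded away from $0$ along the subsequence. So $n(s_0)$ is bounded, which contradicts the choice of $s_0$.
\end{proof}

\subsection{The Automaton}

\begin{proof}[Proof of Lemma~\ref{lemma:certificate}]
Choose $\mu$ with $\mu\sum_sn(s)\le\rho/2$ and $2\norm{v^\mu-v}\le\eta$. By Carath\'eodory's Theorem, whenever $\kappa_s(w)>0$ the distribution $\nu_s(w)$ is a mixture of the outcome distributions of at most $|S|+1$ excursions that are admissible at $w$.

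The automaton consists of these excursions, the automata of the solved sets, and for every $s\in S_0$ a \emph{base node} $z_s$ that prescribes $x(s)$. Each state accounts for at most $1+2|I||S|(|S|+1)\le5|I||S|^2$ nodes.

The \emph{entry lottery} at $s\in S_0$ selects $\partial$, the base node, or the initial node of an excursion, with the weights in Eq.~\eqref{eq:Q}. At $s\notin S_0$ it selects a node at $s$ of the corresponding solved set, whose automaton is then followed forever. The entry lottery is used at the first stage, after every base node, and whenever an excursion stops.

Set $W(z_s):=Pw(s,x(s))$. On the excursions let $W$ be the function induced by $w$, and on each solved set let it be the average payoff. By (F3), the entry lottery at $s$ has expected value $w(s)$, so $W$ is harmonic. Since $\mu>0$, the only recurrent classes in $Z$ are the automata of the solved sets. This gives (C1).

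Conditions (C2) and (C3) hold on solved sets and on excursions by definition. At a base node, (C2) holds because the actions played have regret in $[0,\rho]$. Since $w_i\ge u_i\ge v_i-11\eta$, conditions (F2) and (D2) give
\[
W_i(z_s)\ge Pw_i(s,d_i(s),x_{-i}(s))\ge\bar v_i(s,x(s))-14\eta,
\]
which implies (C3).

The successive states at which the entry lottery is used form the chain $Q$. Breakdown through the term $\mu\mathbf 1_\partial$ has probability at most $\rho/2$. By (E2) and Lemma~\ref{lemma:variation}, breakdown inside excursions has probability at most $\frac{\rho}{4|S|}\cdot2|S|=\rho/2$. This gives (C4).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corollary:algebraic}]
Let $E$ be the set of limits, as $\rho\to0$, of payoffs of $\rho$-certificates with at most $5|I||S|^3$ nodes. By Lemma~\ref{lemma:certificate} and compactness, $E\ne\emptyset$. By Lemma~\ref{lemma:verification}, every point of $E$ is a uniform sunspot equilibrium payoff.

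Since the number of nodes is bounded, $E$ is defined by an explicit first-order formula over the reals with rational coefficients. Indeed, $v$ is definable through Eq.~\eqref{eq:minmax}. The second part of (C1) says that $\sum_zq(z)\bigl(W(z)-g(s(z),x(z))\bigr)=0$ for every invariant distribution $q$ supported on $Z$. Condition (C4) says that some non-negative harmonic function equals $1$ at $\partial$ and has expectation at most $\rho$ under every initial lottery. By quantifier elimination \citep{BPR}, $E$ contains a point with algebraic coordinates, and such a point can be computed.
\end{proof}

\section{Positive Recursive Games}
\label{section:recursive}

In this section we prove Theorem~\ref{theorem:stationary}. Each player mixes over all her approximate best replies. When these form a box that is not a trap, the weights are tilted toward a profile at which one more action becomes an approximate best reply. Fix $\rho\in(0,1)$ and set $M:=\sum_i|A_i|/\rho$.

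\medskip\noindent\textbf{Step 1: A continuous reply map}\\
For $x\in X^S$ and $w:S\to[0,1]^I$, define the regret $R_i(s,a_i)$ as in Section~\ref{section:general}, and let
\[
\varphi_i(s,a_i):=\bigl(1-R_i(s,a_i)/\rho\bigr)^+.
\]
For a box $(C,B)$ define
\[
\beta_{C,B}:=\prod_{s\in C}\prod_{i\in I}\Bigl(\prod_{a_i\in B_i(s)}\varphi_i(s,a_i)\prod_{a_i\notin B_i(s)}\bigl(1-\varphi_i(s,a_i)\bigr)\Bigr).
\]
For every box that is not a trap, fix one \emph{corner}. This is a pair $(s,a)$, with $s\in C$ and $a\in B(s)$, such that $P(C\mid s,b_j,a_{-j})=1$ for some player $j$ and some $b_j\notin B_j(s)$. Let $\chi_i(s,a_i)$ be the sum of $\beta_{C,B}$ over the boxes whose corner is at $s$ and assigns $a_i$ to player $i$.

Let $\Phi(x,w)$ be the stationary profile in which player $i$ plays $a_i$ at $s$ with probability proportional to $\varphi_i(s,a_i)(1+M\chi_i(s,a_i))$. Best replies have $\varphi=1$, so $\Phi$ is well defined and continuous.

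The $\lambda$-discounted payoff of a stationary profile is continuous in the profile. By Brouwer's Theorem there is $x^\lambda$, with discounted payoff $w^\lambda$, such that $x^\lambda=\Phi(x^\lambda,w^\lambda)$. Let $(x,w)$ be a limit along a sequence $\lambda\to0$. Then $x=\Phi(x,w)$, the function $w$ is harmonic under $x$, and it equals the payoff at absorbing states. The support of $x_i(s)$ is exactly the set of actions with regret less than $\rho$.

\medskip\noindent\textbf{Step 2: Non-absorbing recurrent classes are traps}\\
Let $C$ be a recurrent class of non-absorbing states under $x$, and let $B(s):=\supp x(s)$. Then $(C,B)$ is a box, and $w$ equals a constant $c$ on $C$. All actions in $B_i(s)$ yield $c_i$, and they include the best replies. So on $C$ the function $\varphi_i(s,\cdot)$ is the indicator of $B_i(s)$, and $\beta_{C,B}=1$.

Suppose a box $(C',B')$ meets $C$ and $\beta_{C',B'}>0$. Then $B'=B$ on $C\cap C'$, so this intersection is closed under both. By irreducibility, $(C',B')=(C,B)$.

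Suppose now that $(C,B)$ is not a trap, and let $(s,a)$ be its corner, with $j$ and $b_j$ as above. By the previous paragraph,
\[
x_i(s)(a_i)=\frac{1+M}{|B_i(s)|+M}>1-\frac{|A_i|}{M}\qquad\text{for all }i.
\]
So $a_{-j}$ is played with probability greater than $1-\rho$, and $Pw_j(s,b_j,x_{-j}(s))>c_j-\rho$. Hence $b_j\in B_j(s)$, a contradiction.

\medskip\noindent\textbf{Step 3: Nobody can exit these traps}\\
Suppose player $i$ can exit $(C,B)$. By assumption no other player can, so the actions in $B_i(s)$ keep the play in $C$ whatever the others do. Her other actions yield at most $c_i-\rho$, and in particular $c_i\ge\rho$.

Let $m^\lambda:=\max_Cw_i^\lambda$, which converges to $c_i$. For small $\lambda$ in the sequence, $Pw_i^\lambda(s,a_i,x_{-i}^\lambda(s))\le m^\lambda$ for all $s\in C$ and $a_i\in A_i$. Since the stage payoffs in $C$ are $0$, this gives $m^\lambda\le(1-\lambda)m^\lambda$, a contradiction.

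Thus $C$ is closed under all actions, and $w=0$ on $C$. It follows that $(x,w)$, viewed as an automaton with one node per state and no breakdown, satisfies (C1), (C2), and (C4).

\medskip\noindent\textbf{Step 4: The threat levels}\\
By Step~1, $Pw_i(s,a_i,x_{-i}(s))\le w_i(s)+\rho$ for all $s$, $i$, and $a_i$. Let $\rho\to0$ along a sequence for which $(x,w)$ converges to some $(x^*,w^*)$. Against $x_{-i}^*$, the process $w_i^*(s_t)$ is a supermartingale under every strategy of player $i$. Since the game is positive recursive, this process dominates her stage payoffs. Hence $v_i\le w_i^*$, and
\[
\bar v_i(s,x(s))\le w_i(s)+\rho+\norm{w-w^*}.
\]
So $(x,w)$ is a $(\rho+\norm{w-w^*})$-certificate. This tolerance tends to $0$, and Lemma~\ref{lemma:verification} completes the proof of Theorem~\ref{theorem:stationary}.\qed

\section{A Game That Needs Sunspots for Bounded Memory}
\label{section:example}

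In this section we prove Theorem~\ref{theorem:example}. The game is a variant of those of \cite{FTV97} and \cite{Solan01}. There are three players, indexed modulo $3$. Each one either continues ($a_i=0$) or quits ($a_i=1$). The payoff before absorption is $-1$. As soon as $a\ne(0,0,0)$ the game is absorbed, and from then on player $i$ receives
\[
\tfrac12a_{i+1}\ \text{ if }a_i=1,\qquad\qquad2a_{i-1}-a_{i+1}\ \text{ if }a_i=0.
\]
Adding $1$ and dividing by $3$ gives a positive recursive game. It has one trap, which all three players can exit.

Suppose that $\ep_k\to0$, and that $\sigma^k$ is a uniform $\ep_k$-equilibrium that is $\ep_k$-generated by a signal-free automaton with at most $N$ nodes. Then $\sigma^k$ is an $\ep_k$-equilibrium for the undiscounted payoff. Before absorption there is only one history of each length. Along it the alarm sounds at a fixed stage, or never, and the automaton prescribes an eventually periodic sequence $(y_t^k)_t$ of quitting probabilities.

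Passing to a subsequence, we may assume that the period, and the stage $t_0$ at which periodicity begins, do not depend on $k$. We may also assume that for every $t$, the vectors $y_t^k$ converge to some $y_t$, and the continuation payoffs of $\sigma^k$ at stage $t$ converge to some $w_t$.

\medskip\noindent\textbf{Step 1: At most one player quits at each stage}\\
Let $t$ be a stage that is reached with positive probability under $y$. For large $k$ the alarm has not sounded by stage $t$, and in the limit no deviation that starts at $t$ is profitable. Quitting at once gives
\begin{equation}
\label{eq:quit}
w_{t,i}\ge\tfrac12y_{t,i+1}\ge0.
\end{equation}
Continuing and then quitting at stage $t+1$ yields at least $2y_{t,i-1}-y_{t,i+1}$. Hence $y_{t,i}>0$ implies $4y_{t,i-1}\le3y_{t,i+1}$.

If all three players quit with positive probability, summing these inequalities gives a contradiction. If exactly two do, say $i-1$ and $i$, the inequality of player $i$ fails. So at most one player $i$ has $y_{t,i}>0$. Moreover $y_{t,i}<1$, since otherwise $w_{t,i-1}=-1$. By induction, every stage is reached with positive probability.

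\medskip\noindent\textbf{Step 2: In the limit nobody quits from stage $t_0$ on}\\
Suppose $y_{t,i}>0$. Player $i$ obtains $0$ by quitting and $w_{t+1,i}\ge0$ by continuing, so $w_{t+1,i}=0$. The other two players have positive payoffs at stage $t$: we have $w_{t,i+1}\ge2y_{t,i}$, and $w_{t,i-1}\ge\frac12y_{t,i}$ by Eq.~\eqref{eq:quit}. Stages in which nobody quits do not change $w$. It follows that the next player who quits with positive probability is again $i$.

If someone quit with positive probability in the periodic part, a single player $i$ would therefore end the game with probability $1$. Then $w_{1,i-1}=-1$, contrary to Eq.~\eqref{eq:quit}.

\medskip\noindent\textbf{Step 3: The contradiction}\\
For large $k$, the sum $p_k$ of all quitting probabilities in one period of $y^k$ is positive. Otherwise every stage would be reached with probability greater than $\ep_k$, the alarm could not sound before absorption, and the continuation payoff at $t_0$ would be $-1$. By Step~2, $p_k\to0$.

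Passing to a further subsequence, let $q_i$ be the limit of player $i$'s share of $p_k$. Simultaneous quitting and the alarm have vanishing probability, so
\[
w_{t_0,i}=2q_{i-1}-q_{i+1}\ge0,\qquad\sum_iw_{t_0,i}=1.
\]
If one share were $0$, these inequalities would force all three to be $0$. So $q_i\in(0,1)$ for every $i$.

Since the alarm is reached with probability at most $\ep_k$, the number of periods before it, multiplied by $p_k$, tends to infinity. Hence, if player $i$ never quits from stage $t_0$ on, the others end the game before the alarm with probability tending to $1$. Her limit payoff is then $w_{t_0,i}/(1-q_i)$. This deviation is not profitable, so $w_{t_0,i}=0$ for every $i$. This contradicts $\sum_iw_{t_0,i}=1$.\qed

\section{Discussion}
\label{section:discussion}

Sunspots entered the study of stochastic games as a step toward proving that equilibria exist. Theorems~\ref{theorem:main} and~\ref{theorem:example} show that they have a role even where existence holds without them, as it does in absorbing games. A phase in which a player quits with small probability lasts many stages. Without a signal, the players have to count these stages. With a signal, the phase can end at a random time, and Lemma~\ref{lemma:lottery} shows that one phase per player suffices in each excursion.

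The bound applies only to the play before an alarm. The tests and the punishments of Section~\ref{section:certificates} use unbounded memory, and we do not claim that the equilibria are subgame perfect.

We do not know the best bound in Theorem~\ref{theorem:main}. One factor $|S|$ comes from Carath\'eodory's Theorem, and another from remembering the state at which an excursion began. It would be interesting to know whether the number of nodes at each state can be bounded in terms of the number of players alone.

\end{document}
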